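# Nash Equilibrium Computation with a Payoff Surrogate Takes Constant, Near-Linear or Quadratic Simulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative solvers for simulation-based games add policies one at a time and re-solve a growing payoff table, so $n$ iterations call for about $n^2$ simulated payoffs. Predicting most of them with a learned surrogate helps in experiments, but it has not been known which surrogates can lower the order of this cost. We answer the question for every model class that contains the truth. The number of rollouts needed to keep average exploitability small over a run is $O(1)$, $\tilde\Theta(n)$ or $\tilde\Theta(n^2)$, and the shapes of one family of trees determine which. The upper bounds hold for general-sum games with noisy rollouts and adaptively grown pools. The lower bounds hold already in zero-sum games. The near-linear rate is attained by spot-checking predictions and occasionally auditing the cells the equilibrium depends on. The same condition separates near-linear from near-quadratic total cost when a solver also chooses its calls to an approximate best-response oracle. Model size does not decide the rate: norm-bounded linear models in infinite dimension are near-linear, while a three-unit ReLU network with one unknown weight is quadratic.

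## 1 Introduction

In many security games the payoff of an attacker–defender pair can be learned only by running a simulator. The usual solvers, double oracle [2] and policy-space response oracles (PSRO) [3], keep a pool of policies for each player. They solve the game between the pools, add a best response to each, and repeat. Every new policy must be played against the whole opposing pool, so the cost of a run is quadratic in its length.

Lanier, Farmer and Vorobeychik [1] propose to predict most of these payoffs. Their estimator trains a surrogate on all earlier measurements and simulates mainly where the equilibrium is sensitive. They prove that prediction errors are harmless once the rows and columns of the equilibrium's support have been simulated. Their experiments suggest that the savings accumulate over a run. Their analysis, however, bounds the cost of a run only by the size of the table, unless the supports stay fixed.

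Good generalisation is not enough to close this gap. One old attack that defeats the newest defence can change the equilibrium, and a model can miss it while being right almost everywhere. What matters is whether the model class can hide such an exception among many cells, and whether it can do so again after each one is found. We make this precise as follows.

1. **A trichotomy for all surrogate classes.** The optimal simulation budget of a run is constant, near-linear or quadratic. We characterise the classes in each case (Theorem 1).

2. **An estimator that is near-linear whenever any estimator is subquadratic.** It needs no assumption on support sizes or their stability (Proposition 1). Inside PSRO it finds an approximate equilibrium of the full general-sum game (Corollary 2).

3. **A lower bound for any solver.** For every class in the quadratic case, redesigning the outer loop does not help in the worst case. With an approximate oracle, best responses and rollouts together remain near-quadratic (Theorem 2).

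## 2 Related Work

Learned payoff models have a long history in empirical game-theoretic analysis [4, 5], and several PSRO variants avoid building the payoff table [6, 7]. To our knowledge, no earlier work characterises the model classes that reduce the order of a run's simulation cost. From [1] we take the loop of filling, solving and checking the deviation-relevant cells.

For a single $n\times n$ table and constant accuracy, zero-sum games take $\tilde O(n)$ payoff queries [8], while general-sum games take $n^{2-o(1)}$ [9]. Hazan and Koren [10] determine the running time of solving zero-sum games with best-response oracles in terms of the total number of strategies. Assos et al. [11] bound the iterations of a double-oracle variant by a threshold dimension of mixed strategies. Theorem 2 uses a symmetric version of their parameter and their outer loop. Its lower bound starts from the bigger-number game, as do lower bounds in [12].

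Our tools come from learning theory. Our trees of width two are Littlestone trees [13], and those of height one are the stars of Hanneke and Yang [14]. Infinite trees of stars with growing width appear in universal active learning [15], and Shelah's tree property [16] is a related pattern. The constant regime is a form of finite eluder dimension [17], and Lemma 3 adapts a Ramsey argument of Li et al. [18]. The estimator combines Littlestone's rank argument, Hegedűs's halving with membership queries [19], and the random queries of label-efficient prediction [20]. The new step is Lemma 1, which shows that a prediction error is either cheap to detect or lowers a bounded rank when audited.

## 3 Method

### 3.1 Preliminaries and problem statement

A *surrogate class* is a nonempty set $\mathcal F$ of functions from descriptors to $[0,1]$. Each cell $e=(i,j)$ carries a public descriptor $z_e$, for instance the embeddings of its two policies. A rollout returns an independent outcome in $[0,1]$, such as the fraction of hosts compromised. Its mean is $f^*(z_e)$ for an unknown $f^*\in\mathcal F$. The defender's and attacker's payoffs are

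$$D_e=\ell^D_e(f^*(z_e)),\qquad A_e=\ell^A_e(f^*(z_e)),$$

where the public affine maps $\ell^D_e,\ell^A_e:[0,1]\to[0,1]$ record costs and valuations. We include a blank descriptor, on which every $f$ vanishes, for cells whose payoffs are known. A model that predicts the two payoffs separately can be given two descriptors per cell, which changes our upper bounds only by constants.

The exploitability of a mixed profile $(p,q)$ is

$$\max\Bigl\{\max_i(Dq)_i-p^\top Dq,\ \ \max_j(p^\top A)_j-p^\top Aq\Bigr\}.$$

A *run* has $n$ iterations. At iteration $t$ the environment adds a row and a column, which may depend on $f^*$ and on everything that has happened. The estimator buys rollouts anywhere in the current table and returns a profile. Let $\varepsilon_t$ be its exploitability in the true $t\times t$ game.

We write $B_{\mathcal F}(n,\varepsilon)$ for the smallest total rollout budget with which some estimator guarantees

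$$\mathbb E\Bigl[\frac1n\sum_{t=1}^n\varepsilon_t\Bigr]\le\varepsilon$$

for every $f^*$, environment and rollout distribution. Computation is free. Constants in asymptotic notation may depend on $\mathcal F$ and the accuracy.

### 3.2 Star trees

Fix a gap $\gamma>0$, a tolerance $\tau>0$ and a width $w\ge2$. A set $V\subseteq\mathcal F$ has a *$(\gamma,\tau)$-tree* of height $0$ if it is nonempty. It has one of height $h+1$ if there are descriptors $z_1,\dots,z_w$, *base* values $b_i\in[0,1]$ and *spike* values $s_i\in[0,1]$, with $|s_i-b_i|\ge\gamma$, such that each child

$$V_i=\{f\in V:\ |f(z_i)-s_i|\le\tau,\ \ |f(z_j)-b_j|\le\tau\text{ for all }j\ne i\}$$

has a tree of height $h$. Descriptors may repeat. Each node hides one spike among $w$ places, and the height counts how often this can be repeated.

We call $\mathcal F$:

- **wide** if, for some $\gamma$, it has trees of height $1$ for every $w$ and $\tau$;
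- **tall** if, for some $\gamma$, it has trees of width $2$ for every $h$ and $\tau$;
- **branching** if, for some $\gamma$, it has trees for every $w$, $h$ and $\tau$.

Every branching class is wide and tall.

### 3.3 The audited estimator

Suppose $\mathcal F$ is not branching. Given $\gamma$, choose $\tau,w,h$ so that $\mathcal F$ has no $(\gamma,\tau)$-tree of width $w$ and height $h$. Put $\kappa=\tau/8$. The *rank* of $V\subseteq\mathcal F$ is the greatest height of its trees with these parameters, and the empty set has rank $-1$. Rank is monotone under inclusion and is less than $h$.

For a finite set $Z$ of cells and $y\in[0,1]^Z$, let

$$V[y]=\{f\in V:\ |f(z_e)-y_e|\le\tau/2\text{ for all }e\in Z\}.$$

Call $y$ *typical* if $V[y]$ has the same rank as $V$. Given a prediction $\hat y$, put

$$S_y=\{e\in Z:\ |y_e-\hat y_e|>\tau/2\}.$$

The *probe distribution* $\nu$ on $Z$ maximises the minimum of $\nu(S_y)$ over typical $y$ with $\max_{e\in Z}|y_e-\hat y_e|\ge\gamma$. It is arbitrary if there is no such $y$.

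The estimator serves up to $N$ adaptively chosen *requests*. A request consists of a table $Y$ of at most $N^2$ cells and a rule assigning to each prediction $\hat y\in[0,1]^Y$ a nonempty *relevant set* $Z(\hat y)\subseteq Y$ of at most $k$ cells. An answer $\hat y$ is *wrong* if it errs by at least $\gamma$ somewhere in $Z(\hat y)$. In a run, the relevant set will be the rows and columns supporting an equilibrium of the predicted game.

Let $C$ bound the size of a smallest sup-norm $\kappa$-cover of $\mathcal F$ on any $N^2$ descriptors, and set

$$R=\lceil1+\kappa^{-1}\ln C\rceil,\qquad M=\lceil w^2\ln(N^2R)\rceil.$$

To *measure* a cell is to average $O(\kappa^{-2}\log(NRM))$ rollouts.

> **Algorithm 1 (audited estimator).** Initialise $V=\mathcal F$. On each request:
>
> 1. Let $H\subseteq[0,1]^Y$ be a smallest $\kappa$-cover of $\mathcal F$ on $Y$.
> 2. **Fill.** Let $\hat y$ be the mean of $H$. Compute $Z=Z(\hat y)$ and $\nu$.
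> 3. **Probe.** Measure $M$ cells drawn independently from $\nu$. If a measurement differs from $\hat y$ by more than $3\kappa$, delete the members of $H$ that differ from that measurement by more than $2\kappa$, and return to step 2.
> 4. **Audit.** With probability $\pi$, measure all of $Z$, and keep in $V$ only the functions within $\kappa$ of these measurements.
> 5. Return $\hat y$.
>
> If $H$ or $V$ becomes empty, stop sampling and answer arbitrarily.

## 4 Theory: a Trichotomy for Surrogates

We first analyse the estimator and then show that its hypothesis is necessary. The central arguments are given here, and the remaining proofs are in the appendix.

### 4.1 Detecting typical errors

**Lemma 1 (Probing).** *If $V$ is nonempty, every typical $y$ with $\max_{e\in Z}|y_e-\hat y_e|\ge\gamma$ satisfies $\nu(S_y)\ge1/w^2$.*

*Proof.* These vectors give finitely many sets $S_y$. Keep one vector for each set, and choose for it a cell $e(y)$ at which it differs from $\hat y$ by at least $\gamma$.

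If the claim fails, the minimax theorem gives a distribution on these vectors under which $\Pr[e\in S_y]<1/w^2$ for every cell $e$. Draw $y^1,\dots,y^w$ independently from it, and write $e_i=e(y^i)$. By a union bound, with positive probability $e_j\notin S_{y^i}$ for all $i\ne j$. Fix such a draw.

Form a node with descriptors $z_{e_i}$, bases $\hat y_{e_i}$ and spikes $y^i_{e_i}$. A function in $V[y^i]$ is within $\tau/2$ of the $i$th spike and within $\tau$ of every other base. The $i$th child therefore contains $V[y^i]$, whose rank equals that of $V$. So $V$ has a tree higher than its rank, a contradiction. ∎

### 4.2 Finite-budget guarantee

**Lemma 2 (Small covers).** *If $\mathcal F$ is not branching, then $\ln C=O(\log^2N)$ for every fixed $\kappa$.*

**Proposition 1.** *In expectation, Algorithm 1 gives at most $h/\pi+2$ wrong answers and makes at most $N(RM+\pi k)$ measurements. Its expected number of rollouts is $O(N\log^4N+\pi Nk\log N)$.*

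*Proof.* If a fraction $\phi$ of $H$ lies more than $2\kappa$ from a measurement, the mean lies within $2\kappa+\phi$ of it. Each return to step 2 therefore deletes more than a $\kappa$ fraction of $H$, and a request has at most $R$ passes. Together with Lemma 2, this gives the cost bounds.

We distinguish two kinds of failure. The first is a measurement error above $\kappa$. By Hoeffding's inequality, the probability that one ever occurs is at most $1/N$.

The second is a pass in which the true vector $y^*$ on $Z$ is typical and at distance at least $\gamma$ from $\hat y$, yet every probe misses $S_{y^*}$. By Lemma 1, the probability that this ever occurs is at most $NRe^{-M/w^2}\le1/N$. Runs containing a failure thus contribute at most $2$ wrong answers in expectation.

Before the first failure, $f^*$ remains in $V$, and a cover member within $\kappa$ of $f^*$ remains in $H$. A probe in $S_{y^*}$ shows a discrepancy above $\tau/2-\kappa=3\kappa$ and causes another pass. Hence an answer can be wrong only if $y^*$ is atypical in its last pass.

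An accurate audit of such a request replaces $V$ by a nonempty subset of $V[y^*]$, which lowers the rank. At most $h$ such requests are therefore audited, counting a possible first inaccurate audit. Each audit is decided by a fresh coin of bias $\pi$, so the expected number of these requests is at most $h/\pi$. ∎

### 4.3 The three rates

**Lemma 3 (Constant budget).** *If $\mathcal F$ is neither wide nor tall, then $B_{\mathcal F}(n,\varepsilon)=O(1)$ for every $\varepsilon>0$.*

**Lemma 4 (The cost of a tree).** *Let $2\le w\le n/2$ and $1\le h\le n/4$. If $\mathcal F$ has a $(\gamma,\tau)$-tree of width $w$ and height $h$ for every $\tau>0$, then $B_{\mathcal F}(n,\gamma/400)>wh/8$. This holds even for games with $A=1-D$ that are fixed before the run.*

**Theorem 1 (Trichotomy).** *Every surrogate class falls in exactly one row below. The upper bounds hold for every $\varepsilon>0$, and the lower bounds for all sufficiently small $\varepsilon>0$.*

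| Class | Budget $B_{\mathcal F}(n,\varepsilon)$ |
|---|---|
| neither wide nor tall | $O(1)$ |
| wide or tall, but not branching | $\Omega(n)$ and $O(n\log^4n)$ |
| branching | $\Omega(n^2)$ and $O(n^2\log n)$ |

*Proof.* The first row is Lemma 3. The lower bounds follow from Lemma 4, with $(w,h)$ equal to $(\lfloor n/2\rfloor,1)$, $(2,\lfloor n/4\rfloor)$ or $(\lfloor n/2\rfloor,\lfloor n/4\rfloor)$. Measuring every cell gives the last upper bound.

For the middle row, run Algorithm 1 with $N=n$, $\gamma=\varepsilon/6$ and $\pi=h/(\gamma n)$. We may assume $n$ is large. Each iteration is one request, whose table is the whole current game.

By Lipton, Markakis and Mehta [21], the predicted game has a profile of exploitability at most $\gamma$ with supports of size $O(\gamma^{-2}\log n)$. Let $Z(\hat y)$ consist of the rows and columns in the supports of one such profile, and return that profile. Thus $k=O(n\log n)$.

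As observed in [1], exploitability depends only on these cells. The payoff maps are 1-Lipschitz, so an answer that is not wrong has true exploitability at most $3\gamma$. Proposition 1 then bounds the expected average exploitability by $4\gamma+2/n$ and the expected cost by $O(n\log^4n)$.

To obtain a fixed budget, stop sampling at $1/\gamma$ times that cost bound. By Markov's inequality this adds at most $\gamma$ to the expected average exploitability. ∎

The tolerance for occasional bad iterations is essential. Without it the boundary moves.

**Corollary 1 (Accuracy at every iteration).** *Suppose we require $\mathbb E\,\varepsilon_t\le\varepsilon$ for every $t$. A budget of $O(n\log^4n)$ suffices if $\mathcal F$ is not wide. If it is wide, $\Omega(n^2)$ is necessary for all small $\varepsilon$.*

### 4.4 Solving the full game

An *$\eta$-oracle* returns a policy whose payoff against a given mixture is within $\eta$ of the best possible. It may depend on its earlier calls. Apart from its starting policies, a solver obtains policies only from the oracle.

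Call a profile on a pool *productive* for a larger pool if its exploitability is at most $\varepsilon$ in the first and above $2\varepsilon$ in the second. A game has *horizon* at most $L$ if every increasing chain of finite pools has at most $L$ steps that admit a productive profile. This bounds the useful iterations of PSRO, even when other policies are inserted between them.

**Corollary 2 (General-sum PSRO).** *If $\mathcal F$ is not branching and the horizon is at most $L$, then $O(L)$ oracle calls and $O(L\log^4L)$ rollouts find a profile of full-game exploitability at most $3\varepsilon+\eta$, with probability at least $0.9$.*

*Proof.* Run PSRO for $2L+2$ iterations, using the estimator of Theorem 1 at accuracy $\varepsilon/100$. By Markov's inequality, with probability at least $0.98$, at least $L+1$ iterates have restricted exploitability at most $\varepsilon$. By the horizon bound, against one of them neither oracle response gains more than $2\varepsilon$.

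Estimate every iterate's response gains to within $\varepsilon/2$, using $O(\log L)$ direct rollouts each. Return the iterate whose larger estimated gain is smallest. Its true response gains are at most $3\varepsilon$. ∎

A solver need not solve any restricted game, so it might hope to avoid the lower bound of Theorem 1. We rule this out already for symmetric zero-sum games. Write $u(x,y)=D(x,y)-\tfrac12=-u(y,x)$. The exploitability of a mixture $q$ played by both sides is $\sup_xu(x,q)$.

An *$\varepsilon$-ladder* is a sequence of finitely supported mixtures with $u(p_j,p_i)\ge\varepsilon$ for all $i<j$. The *depth* of the game is the greatest length of such a sequence.

**Theorem 2 (Any solver).** *Consider finding a mixture of exploitability at most $1.04\varepsilon$, with probability at least $2/3$, in every symmetric zero-sum game of depth at most $L$ and with every $(\varepsilon/100)$-oracle. The optimal number of oracle calls plus rollouts is*

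1. *$O(L\log^5L)$ for every $\varepsilon$, if $\mathcal F$ is not branching;*
2. *$\Omega(L^2/\log^3L)$ for all small $\varepsilon$, if $\mathcal F$ is branching.*

## 5 Results for Common Surrogates

**Finite classes.** A fixed finite class has constant cost, but the dependence on its size also matters. With $2^K$ models we may take $\tau=\gamma/4$, $w=2$, $h=K+1$ and $\ln C\le K$. Proposition 1 then gives a budget of $\tilde O(nK)$. For $\log_2n\le K\le n$ this is optimal up to logarithms over classes of that size, by Lemma 4 applied to the $w^h$ leaves of a single tree with $w=\lfloor n/2\rfloor$.

**Norm-bounded linear models are near-linear.** Let $f_\theta(z)=(1+\langle\theta,z\rangle)/2$, with $\theta$ and $z$ in the unit ball of an infinite-dimensional Hilbert space. Orthonormal vectors show that the class is wide. It is not tall, because its sequential fat-shattering dimension is finite at every scale [23]. By Corollary 1, accuracy at every iteration would nevertheless cost $\Omega(n^2)$.

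**Monotone functions of a score are near-linear.** Binary search over thresholds shows that this class is tall. If $\tau\le\gamma/4$, monotonicity forces the bases of any two upward spikes to differ by at least $\gamma/2$. The same holds for downward spikes, so the class is not wide.

**A network with one unknown weight is quadratic.** Let

$$f_\theta(\alpha,\beta,j)=\max\{0,\ 1-2|\theta\alpha+\beta-j|\},\qquad\theta\in[0,1],$$

which three ReLU units compute. Given an interval of values of $\theta$, choose $\alpha,\beta$ to map it onto $[0,w+1]$. The values mapped within $\tau/2$ of $i$ form an interval inside the $i$th child of a node with descriptors $(\alpha,\beta,1),\dots,(\alpha,\beta,w)$. Repeating this shows that the class is branching.

In the game of Lemma 4, $(\alpha,\beta)$ depends only on the row and $j$ is the column index. The lower bound therefore holds for a network that reads concatenated policy embeddings, as in [1], when those embeddings are unbounded.

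## 6 Conclusion

A surrogate class removes the quadratic simulation cost of a run exactly when it is not branching. Whenever it does, a few probes per iteration and rare audits of the deviation-relevant cells achieve near-linear cost.

The results assume that the class contains the truth, and they leave logarithmic gaps. For a general class, the lower bounds let the environment choose descriptors and payoff maps cell by cell. The lower bound of Theorem 2 also uses an approximate oracle and a target accuracy close to the ladder margin. Finally, we count rollouts and oracle calls only, and computing the probe distribution efficiently remains open.

## A Appendix

### A.1 Proofs of the upper bounds

**Proof of Lemma 2.** A set of descriptors is *$\alpha$-shattered* if there are levels $r_z$ such that $\mathcal F$ realises every choice between $f(z)\ge r_z+\alpha$ and $f(z)\le r_z-\alpha$. Alon et al. [22] show that if shattered sets have bounded size for each $\alpha>0$, then $\mathcal F$ has sup-norm $\kappa$-covers of size $\exp(O(\log^2m))$ on any $m$ points. It suffices to show that arbitrarily large $\alpha$-shattered sets make $\mathcal F$ branching.

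Fix $w,h$ and $\tau\le\alpha/2$, and put $d=wh$. By pigeonhole, there are arbitrarily large shattered sets whose levels lie within $\alpha/2$ of one another. Order such a set, and round function values down to a grid of mesh $\tau$ with $g$ points. Colour each $d$-subset by the set of rounded patterns that $\mathcal F$ realises on it. Ramsey's theorem gives $2dg^2$ points all of whose $d$-subsets have the same colour.

Split these points into consecutive pairs. Take a function that is high on the first point of each pair and low on the second. Some $d$ pairs share the same rounded values $(s,b)$, and $s-b\ge3\alpha/2-\tau\ge\alpha$.

By choosing one point from each of these pairs, we realise any pattern in $\{s,b\}^d$ on some $d$-subset. Since the colours agree, one fixed $d$-subset realises all these patterns. Splitting it into $h$ groups of $w$ points gives an $(\alpha,\tau)$-tree of width $w$ and height $h$. ∎

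**Proof of Lemma 3.** Put $\gamma=\varepsilon/5$. A *surprise sequence* consists of triples $(z_i,y_i,f_i)$, with $y_i\in[0,1]$ and $f_i\in\mathcal F$, such that

$$|f_i(z_i)-y_i|\ge\gamma,\qquad |f_i(z_j)-y_j|\le\tau\quad\text{for }j<i.$$

We claim that for some $\tau>0$ their length is bounded.

Suppose not. Colour each pair $i<j$ by the rounded values of $y_i$, $f_i(z_i)$ and $f_i(z_j)$, and apply Ramsey's theorem. Let the mesh and tolerance tend to zero and the length to infinity, and take a limit point of the colours. This gives numbers $b,s,a$ with $|s-b|\ge\gamma$ and the following property. For every tolerance there are arbitrarily long sequences in which $f_i(z_j)$ is within that tolerance of $b$ for $j<i$, of $s$ for $j=i$, and of $a$ for $j>i$.

If $a=b$, these sequences are trees of height one, so $\mathcal F$ is wide. If $a\ne b$, each even-indexed descriptor splits the odd-indexed functions into those near $a$ and those near $b$. Listing that descriptor twice, with base–spike pairs $(a,b)$ and $(b,a)$, gives a node of width two. Repeated halving shows that $\mathcal F$ is tall. Both cases contradict the hypothesis.

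Fix $\tau$ and a bound $m$ on the length. Let $V$ contain the functions within $\tau$ of all measurements so far. Whenever two members of $V$ differ by more than $2\gamma$ on a current cell, measure that cell. One of them is at least $\gamma$ from the result, so the measurements form a surprise sequence, and there are at most $m$ of them.

With $O(\tau^{-2}\log(m/\gamma))$ rollouts each, all measurements are $\tau$-accurate with probability at least $1-\gamma$. Then $f^*\in V$, and any member of $V$ predicts the whole table to within $2\gamma$. An equilibrium of that prediction has exploitability at most $4\gamma$, so $\mathbb E\,\varepsilon_t\le5\gamma$. ∎

**Proof of Corollary 1, upper bound.** If $\mathcal F$ is not wide, we may take $h=1$. Every nonempty set then has rank zero, so the true vector is always typical and audits can be omitted. By the proof of Proposition 1, no answer is wrong with probability at least $1-2/n$. The requests used in Theorem 1 give $\mathbb E\,\varepsilon_t\le3\gamma+2/n$ for every $t$. ∎

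**Proof of Theorem 2, part 1.** Let $p_1$ be the starting policy. We build up to $11L+21$ further mixtures.

To build $p_j$, run multiplicative weights [24] over $p_1,\dots,p_{j-1}$ for $O(\log L)$ rounds, enough for average regret $\varepsilon/200$. In each round, call the oracle on the current mixture $q$ and obtain $x$. Estimate $u(x,q)$ to within $\varepsilon/100$ using $O(\log L)$ direct rollouts, so that all these estimates are accurate with probability at least $0.99$. If the estimate is at most $1.02\varepsilon$, return $q$. Its exploitability is at most $1.04\varepsilon$.

Otherwise $u(x,q)>1.01\varepsilon$. Request from Algorithm 1 all cells between $x$ and the policies held, with every cell relevant and $\gamma=\varepsilon/400$. Use the predicted values of $u(x,p_i)$ as losses. Finally, let $p_j$ be the uniform mixture of the responses obtained in these rounds.

If none of these answers is wrong, then for every $i<j$,

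$$u(p_j,p_i)\ge1.01\varepsilon-2\gamma-\varepsilon/200=\varepsilon.$$

Mixtures built without wrong answers therefore form a ladder, and there are at most $L$ of them.

Take $\pi=h/L$, assuming $L\ge h$. By Proposition 1 and Markov's inequality, with probability at least $0.9$ there are at most $10(L+2)$ wrong answers. The procedure then returns before finishing its last mixture. We have $N,k=O(L\log L)$, so the expected cost is $O(L\log^5L)$. Truncating at ten times this bound leaves success probability above $2/3$. ∎

### A.2 Proofs of the lower bounds

All rollouts in this section are Bernoulli. A path through a tree assigns a base or spike value to each descriptor along it. We take $f^*$ from the set at the end of the path, so it is within $\tau$ of all these values.

In the *ideal run*, the means equal these values exactly. Under a budget $Q$, the real and ideal runs can be coupled to agree with probability at least $1-\tau Q$, and their payoffs differ by at most $\tau$. We may choose $\tau$ after $Q$, so it suffices to analyse the ideal run.

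For $\sigma\le\gamma/2$, a descriptor with base $b$ and spike $s$ can be given the payoff map

$$\ell(o)=\tfrac12+\sigma\,\frac{o-s}{b-s}.\tag{1}$$

This maps $[0,1]$ into itself. It pays $\tfrac12+\sigma$ at the base and $\tfrac12$ at the spike.

We also use the following fact. If $\theta$ is uniform on $\{1,\dots,w\}$ and a procedure adaptively tests $T$ values, then

$$\Pr[\text{some test hits }\theta,\text{ or }T\ge w/2]\le4\,\mathbb E[T]/w.\tag{2}$$

Indeed, while fewer than $w/2$ tests have been made and none has hit, the next hits with probability at most $2/w$. Markov's inequality bounds the other event.

**Proof of Lemma 4.** Take $\sigma=\gamma/2$. Call the defender's payoff $\tfrac12+\sigma$ a win and $\tfrac12$ a loss, and rescale them to $1$ and $0$. Choose a uniformly random path $\theta_1,\dots,\theta_h$ through the tree.

Let $\lambda=\lfloor n/(2h)\rfloor\ge2$, and divide the last $h\lambda$ iterations into $h$ phases of length $\lambda$. At least $w$ columns precede the first phase. The rows are as follows.

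- The first row of phase $g$ wins exactly against the columns added before that phase.
- The second row of phase $g$ wins exactly against the columns added by the end of that phase, except column $\theta_g$. Its first $w$ cells carry the descriptors of the $g$th node on the path, with the maps (1).
- Every other row loses everywhere.

All remaining cells have blank descriptors and constant payoff maps.

Consider one of the last $\lambda-1$ iterations of phase $g$. Mixing column $\theta_g$ equally with a column of this phase holds every row to at most $\tfrac12$. The value of the game is therefore at most $\tfrac12$.

Suppose the returned attacker mixture $q$ has mass $x$ on this phase's columns. The first two rows of the phase earn $1-x$ and $1-q_{\theta_g}$. The sum of the two players' regrets is thus at least

$$\max\{1-x,\ 1-q_{\theta_g}\}-\tfrac12.\tag{3}$$

If $\theta_g$ is conditionally uniform on at least two values, then $\mathbb E\,q_{\theta_g}\le(1-x)/2$. The expectation of (3) is then at least $\max\{1-x,(1+x)/2\}-\tfrac12\ge\tfrac16$, so the expected exploitability is at least $\tfrac1{12}$.

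Until phase $g$ ends, descriptors and payoff maps depend only on $\theta_1,\dots,\theta_{g-1}$. A rollout reveals at most whether $\theta_g$ equals one chosen value, and we give the estimator that bit exactly. Call the phase *cracked* if, during it, a test hits $\theta_g$ or at least $w/2$ values are tested. Until that happens, $\theta_g$ is conditionally uniform on at least two values.

With budget at most $wh/8$, inequality (2) shows that at most $h/2$ phases are cracked in expectation. The bound of $\tfrac1{12}$ therefore applies to at least $(\lambda-1)h/2\ge n/16$ iterations in expectation. In the original units, the expected average exploitability is at least $\gamma/384$. For small $\tau$, that of the real run exceeds $\gamma/400$. ∎

**Proof of Corollary 1, lower bound.** Use the preceding game with $w=\lfloor n/2\rfloor$ and $h=\lfloor n/4\rfloor$. Take a single node of width $wh+1$, and assign the phases disjoint groups of $w$ of its descriptors.

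First place the spike at the unused descriptor. With budget at most $wh/8$, some group receives at most $w/8$ rollouts in expectation. Let $q$ be the answer at the end of that group's phase.

Now move the spike to a uniformly random cell of that group. The two ideal runs can be coupled to agree unless the first samples this cell, which has probability at most $1/8$. Expression (3), evaluated at $q$, has mean at least $\tfrac16$ and never exceeds $\tfrac12$. In the second run, the expected sum of regrets at this iteration is therefore at least $(\tfrac16-\tfrac1{16})\sigma$. ∎

**Proof of Theorem 2, part 2.** We construct a game, bound its depth, and then give an oracle that advances slowly.

*The game.* Let $m=2^J$. The policies are $0,\dots,m^2-1$, divided into $m$ consecutive blocks of length $m$. The starting policy is $0$. Choose a uniformly random path $\theta_1,\dots,\theta_m$ through a tree of width $w\le m$ and height $m$.

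For each scale $d=0,\dots,J$, partition the policies into consecutive intervals of length $2^d$. Independently paint each pair of distinct intervals of the same scale with probability $\rho=1/(100(J+1))$, using a uniformly random colour in $\{1,\dots,w\}$. A cell $(x,y)$ with $x>y$ takes the colour of the smallest painted pair containing it, if there is one.

The cell is a *hole* if its colour is $\theta_g$, where $g$ is the block of $x$. For $x>y$, put $v(x,y)=0$ on holes and $v(x,y)=1$ otherwise. Extend $v$ antisymmetrically.

Let $\sigma=\varepsilon/0.951$, which is at most $\gamma/2$ for small $\varepsilon$. A cell of colour $i$ whose later policy lies in block $g$ gets the $i$th descriptor of the $g$th node, with map (1). Its mirror cell gets the same descriptor and the map $1-\ell$. All other cells are blank. Then $|u-\sigma v|\le\tau$. For small $\tau$, every $\varepsilon$-ladder of $u$ is a $0.95$-ladder of $v$.

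*The depth.* Put $\delta=\rho/w$ and $r=\lceil1200\,\delta^{-1}\ln(m^2)\rceil+1$. Fix a scale $d$ and $r$ policies in distinct intervals of that scale. Call a pair of them *marked* if their pair of intervals is painted with colour $\theta_g$, where $g$ is the later policy's block. Call a marked pair *overridden* if a smaller painted pair also contains its cell.

Given the path, these events are independent across pairs of policies. A pair is marked with probability $\delta$ and overridden with probability at most $\delta/100$. Let $\mu=\delta\binom r2$. By Chernoff bounds, more than $\mu/2$ pairs are marked and fewer than $\mu/50$ are overridden, except with probability

$$2e^{-\mu/300}\le2(m^2)^{-2r}.$$

Take a union bound over scales and choices of policies. With probability at least $0.99$, every such choice has marked pairs, and at least $96\%$ of them are holes. Assume this event.

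Let $p_1,p_2,\dots$ be a $0.95$-ladder of $v$. Let $a_i$ be the smallest policy with $\Pr_{x\sim p_i}[x\le a_i]\ge\tfrac14$, and $a'_i$ the largest with $\Pr_{x\sim p_i}[x\ge a'_i]\ge\tfrac14$. The interval $I_i=[a_i,a'_i]$ has $p_i$-mass above $\tfrac12$.

If $i<j$ and $a_j\le a'_i$, a draw from $p_j$ fails to exceed a draw from $p_i$ with probability at least $\tfrac1{16}$. This would give $v(p_j,p_i)\le\tfrac{15}{16}<0.95$. The intervals $I_i$ are therefore disjoint and increasing, and at most $m$ of them contain more than $m$ policies.

Assign each remaining $I_i$ the scale $d$ with $2^{d-1}<|I_i|\le2^d$. It meets at most two intervals of that scale, so one of them, $K_i$, has $p_i(K_i)>\tfrac14$. A given interval serves as $K_i$ for at most three indices.

Suppose some scale has at least $3r$ indices. Choose $r$ of them with distinct, and hence increasing, intervals $K_i$. Draw one policy independently from each $p_i$ conditioned on $K_i$. Which index pairs are marked does not depend on the draw, and in every draw at least $96\%$ of them are holes. Some pair $i<j$ is therefore a hole with probability at least $0.96$. For that pair,

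$$v(p_j,p_i)\le1-\frac{0.96}{16}<0.95,$$

a contradiction.

The depth is thus at most $m+3(J+1)r=m+O(wJ^3)$. For large $L$, we can make it at most $L$ with $m=\Theta(L)$ and $w=\Theta(L/\log^3L)$.

*The oracle.* Given $q$, the oracle tries the policy $x$ just after the last one it returned, beginning with $x=1$. It returns $x$ if $v(x,q)\ge0.995$. Otherwise it tries the first policy of the next block, and continues in this way. If it runs out of policies, it returns exact best responses from then on. Its error is at most $0.005\sigma+2\tau\le\varepsilon/100$.

Treat the solver's output as one more call. Unless the oracle has run out, the output has exploitability at least $0.995\sigma-\tau>1.04\varepsilon$. It remains to show that the oracle rarely runs out.

Give the solver the painting, and allow it $S=10^{-5}mw$ calls and rollouts. Until the oracle leaves block $g$, the visible descriptors and payoff maps carry no information about $\theta_g$. A rollout tests at most one value of $\theta_g$.

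A policy $x$ being tried exceeds every policy in the support of $q$. The trial therefore fails exactly when colour $\theta_g$ has $q$-mass above $1/200$ in row $x$. So each trial tests at most $200$ values.

There are at most $S+1$ successful trials and rollouts together, and at most $m$ failed trials. By (2), the expected number of blocks with a failed trial is at most

$$\frac{800(S+1+m)}{w}\le\frac m{100}$$

for large $w$. With probability at least $0.98$, at least half the blocks have no failed trial.

The oracle crosses such a block one policy per call. Running out would then take at least $m^2/2-1>S+1$ calls. Hence, with probability at least $0.97-\tau S$, the game has depth at most $L$ and the solver fails. Since $S=\Theta(L^2/\log^3L)$, the theorem follows. ∎
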